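# Monotone Estimation of Spectral Risk Measures under Deductibles and Policy Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A premium computed from insurance claims should not fall when a claim is revised upward. The product limit estimator of a spectral risk measure for left truncated and right censored data can do so. We ask whether this can be avoided, and at what cost, for capped losses and positive Lipschitz risk spectra. If a policy limit is recorded only when it is reached, no estimator that is monotone in the claims is consistent over the model. If all limits are recorded, we determine the exact local asymptotic minimax risk of monotone estimators. We construct an estimator that is monotone on every sample, is asymptotically normal, and attains this risk without knowing the distribution of losses or policy terms. The product limit variance can be matched if and only if one explicit function is non-increasing. Deductibles alone cost nothing, while limits can multiply the variance by an arbitrarily large factor. Under a common deductible, the optimal variance has a closed form in terms of least concave majorants.

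## 1 Introduction

Insurers set premiums from past claims, and those claims are shaped by the policies under which they were filed. A loss $X$ is reported only if it exceeds the deductible $T$. It is recorded as $Y=X\wedge S$, where $S$ is the policy limit. Such left truncated and right censored (LTRC) data come in two forms.

**Short records:** We observe $(Y,T,\delta)$, where $\delta=\mathbf 1(X\le S)$. A limit is seen only when it is reached.

**Full records:** We observe $(Y,T,S)$. Every limit is read from the contract.

Both forms give the same likelihood for the distribution $F$ of $X$, so they are seldom distinguished.

The spectral risk measure (SRM) of Acerbi (2002) is
$$M_\phi(F)=\int_0^1\phi(u)F^{-1}(u)\,du,$$
where the risk spectrum $\phi$ is a non-decreasing probability density. The exponential SRM has $\phi(u)=ke^{-k(1-u)}/(1-e^{-k})$, where $k>0$ measures risk aversion. Biswas and Sen (2024) estimate $M_\phi$ from short records by substituting the product limit (PL) estimator of Tsai et al. (1987) for $F$. We denote their estimator by $\widehat M_{Prod}$. They choose SRMs because these are coherent in the sense of Artzner et al. (1999). The most elementary requirement of coherence is that larger losses carry larger risk, and one can ask the same of an estimator.

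**Definition 1.** An estimator based on full records is *monotone* if it is non-decreasing in each $Y_i\in(T_i,S_i]$ when all other entries are fixed. For short records we require this only of the $Y_i$ with $\delta_i=1$.

The estimator $\widehat M_{Prod}$ is not monotone. Take $k=1$, no deductible, and the three claims $1$, $2$ and $10$, of which the second is censored. The estimate is $7.93$. If the first claim is revised from $1$ to $3$, the estimate falls to $7.36$.

This behaviour of the Kaplan–Meier curve is known; see Oakes (1993) and Nishikawa and Tango (2003). The reduced-sample estimator discussed by Kaplan and Meier (1958) avoids it when there is no truncation and all censoring values are known. Bladt et al. (2026) exhibit a different failure of order, which arises when censored samples are pooled. In testing, Magirr and Burman (2019) restrict logrank scores to be monotone. Aichele et al. (2025) impose the coherence axioms on risk estimators, and Kania (2026) studies such estimators across sample sizes. These last two papers concern complete samples, where the empirical SRM is already monotone. To our knowledge, the best accuracy that a monotone estimator can reach with censored data has not been determined, even for the mean.

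Our objective is to determine it. In section 2 we propose a monotone estimator for full records. In section 3 we show that short records admit no consistent monotone estimator, prove a lower bound for full records, and show that our estimator attains it. In section 4 we evaluate the bound for exponential and Pareto severities. Section 5 gives concluding remarks. The proofs are in the Appendix.

## 2 Proposed estimator

Losses are measured from the lower end of their support and capped at a known level $b$. Let $\mathcal F$ be the class of distributions on $(0,b]$ for which $\bar F(z)=P(X\ge z)$ is continuous and positive on $[0,b]$. Put $g(x)=\int_{1-x}^1\phi$, so that
$$M_\phi(F)=\int_0^b g(\bar F(z))\,dz.$$

We observe $n$ independent reported claims. The policy terms $V=(T,S)$ of a reported claim have a law $Q$ on $\{0\le t<s\le b\}$. Given $V$, the claim $Y$ lies in $(T,S]$ and
$$P(Y\ge z\mid V)=\bar F(z)/\bar F(T),\qquad T\le z\le S. \tag{1}$$
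This is the LTRC model with $X$ independent of $(T,S)$. Biswas and Sen take $X,T,S$ mutually independent, which corresponds to $Q$ being proportional to a product measure on $\{t<s\}$. We say that a claim has *full cover* if $V=(0,b)$.

The estimator is built in three steps, for $n\ge2$.

**Step 1: chain estimators.** Fix a set $I$ of claims. Let $0=z_0<\dots<z_N=b$ consist of their deductibles, their limits and the multiples of $b/n$. For $j\geq1$ put
$$\Delta_j=z_j-z_{j-1},\qquad I_j=\{i\in I:T_i<z_j\le S_i\}.$$
For each $j$ let $(\kappa_{ij})_{i\in I}$ be a probability vector supported on $I_j$. Define $\bar F_\kappa(0)=1$ and, recursively,
$$\bar F_\kappa(z_j)=\sum_{i\in I_j}\kappa_{ij}\,\bar F_\kappa(T_i)\,\mathbf 1(Y_i\ge z_j),\qquad \widehat M_\kappa=\sum_j\Delta_j\,g(\bar F_\kappa(z_j)). \tag{2}$$
For fixed weights, $\widehat M_\kappa$ is monotone.

Given numbers $\rho_j\ge0$, define the associated *flow* $(m_{ij})$ backward from $j=N$ by
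$$\Theta_j=\rho_j+\sum_{i:\,T_i=z_j}\ \sum_{l>j}m_{il},\qquad m_{ij}=\kappa_{ij}\Theta_j. \tag{3}$$
Thus a mass $\rho_j$ enters at $z_j$ and is shared among the policies covering $z_j$. Each policy carries its share down to its deductible, where the mass is shared again.

**Step 2: weights for a trial curve.** Let $q$ be positive and non-increasing on $[0,b]$, with $q(0)=1$. Put $B=(\log n)^{1/4}$ and $\rho_j(q)=\Delta_jq(z_j)g'(q(z_j))$. Minimize
$$\mathcal V_q(c)=\frac1n\sum_j\sum_{i\in I_j}q(T_i)\,c_{ij}^2\Big\{\frac1{q(z_j)}-\frac1{q(z_{j-1})}\Big\} \tag{4}$$
over arrays $c_{ij}\in[0,B]$, $i\in I_j$, that are non-increasing in $j$ and satisfy
$$\frac1n\sum_{i\in I_j}c_{ij}\ge\sum_{l\ge j}\rho_l(q)+\frac1B\qquad\text{for all }j. \tag{5}$$
This is a convex quadratic program, and we take its solution of least Euclidean norm. Then run (3) with $\rho=\rho(q)$, choosing at stage $j$
$$e_{ij}=\frac{c_{ij}}n-\sum_{l>j}m_{il},\qquad \kappa_{ij}=\frac{e_{ij}}{\sum_{i'\in I_j}e_{i'j}},\qquad i\in I_j. \tag{6}$$
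Lemma 9 shows that these are valid weights. Let $\widehat M[q]$ be the resulting chain estimator. Put $\widehat M[q]=0$ if the program is infeasible.

**Step 3: choice of the trial curve.** Let $n_0=\lceil n^{4/5}\rceil$. If fewer than $n_0$ claims have full cover, return $0$. Otherwise the first $n_0$ of them form a pilot sample, and $I$ consists of all other claims. Let $\bar F_{pil}$ be the empirical survival function of the pilot, and put $\widetilde M=\int_0^bg(\bar F_{pil})$.

Divide $(0,b]$ into $J=\lceil n^{1/20}\rceil$ equal blocks. Let $\theta(z)$ be the average of $\bar F_{pil}$ over the block containing $z$. For $0<\omega<1$ put $q_\omega(0)=1$ and
$$q_\omega(z)=\min\{1,\lceil J\theta(z)+\omega\rceil/J\}.$$
With $\eta=n^{-1/5}$ and $\tau=\eta\,\phi(0)\,b/(2J^2)$, the proposed estimator is
$$\widehat M_{Mon}=\eta\widetilde M+(1-\eta)\int_0^1\operatorname{median}\big(\widetilde M-\tau,\ \widehat M[q_\omega],\ \widetilde M+\tau\big)\,d\omega. \tag{7}$$
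The integral involves at most $J+1$ different curves. Raising a pilot claim may change the weights, and the term $\eta\widetilde M$ compensates for any decrease that this causes.

## 3 Distribution and optimality of the estimator

The following assumptions hold throughout.

*Assumption 1:* $p=Q\{(0,b)\}>0$.

*Assumption 2:* $F\in\mathcal F$, and $\bar F$ is Lipschitz and strictly decreasing on $[0,b]$.

*Assumption 3:* $\phi$ is Lipschitz and $\phi(0)>0$.

Let $C(z)=P(T<z\le Y)$ among reported claims. Under mutual independence, Assumption 1 is the usual condition $\inf_{(0,b]}C>0$. Assumption 3 covers the mean and every exponential SRM. Define
$$\nu=\frac1{\bar F},\qquad A(z)=\int_z^b\bar F(x)g'(\bar F(x))\,dx,\qquad K(z)=\frac{C(z)}{\bar F(z)}=E\,\frac{\mathbf 1(T<z\le S)}{\bar F(T)}.$$
Up to a constant factor, $K(z)$ is the share of policies that cover the level $z$, before truncation. A subscript $H$ indicates that $F$ is replaced by $H\in\mathcal F$, with $Q$ unchanged.

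**Definition 2.** A *load* is a bounded measurable function $a(v,z)\ge0$ such that, for each $v=(t,s)$, the function $a(v,\cdot)$ is non-increasing and left-continuous on $(t,s]$ and vanishes elsewhere. It is *admissible* if $E\,a(V,z)\ge A(z)$ for all $z\in(0,b]$. We write
$$\|a\|^2=E\Big[\bar F(T)\int_0^b a(V,z)^2\,d\nu(z)\Big].$$

The two variances that we compare are
$$\sigma^2_{Mon}=\inf\{\|a\|^2:a\text{ admissible}\},\qquad \sigma^2_{Prod}=\int_0^b\frac{A^2}{K}\,d\nu. \tag{8}$$

### 3.1 Short records

**Theorem 1.** *Suppose that, under $Q$, the variables $T$ and $S$ are independent and take finitely many values. Suppose that the smallest limit is less than $b$ and exceeds every deductible. Then there are $F_1\in\mathcal F$ and a product law $Q_1$, with the same support as $Q$, such that*
$$E_{F,Q}|\widehat M-M_\phi(F)|+E_{F_1,Q_1}|\widehat M-M_\phi(F_1)|\ \ge\ M_\phi(F)-M_\phi(F_1)>0$$
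*for every $n$ and every monotone estimator $\widehat M$ based on short records. For suitable $(F,Q)$, the difference $M_\phi(F)-M_\phi(F_1)$ is arbitrarily close to $b$.*

**Proof:** See Appendix.

Clipping to $[0,b]$ preserves monotonicity, so no such estimator is consistent at both models. Its worst limiting error is no smaller than that of the constant $b/2$. From now on we use full records.

### 3.2 Lower bound

Define the local risk
$$R_n(\widehat M,\epsilon)=\sup\big\{E_H(\widehat M-M_\phi(H))^2:\ H\in\mathcal F,\ \|\bar H-\bar F\|_\infty\le\epsilon\big\}.$$
Let $L_\phi$ be the Lipschitz constant of $x\mapsto xg'(x)$, and let $\gamma_0=(p\bar F(b))^{-1/2}$.

**Theorem 2.** *For every $n$, every $\epsilon>0$ and every monotone estimator $\widehat M$,*
$$\sqrt{nR_n(\widehat M,\epsilon)}\ \ge\ \frac{\sigma_{Mon}-\gamma_0bL_\phi\,\epsilon}{1+4\gamma_0/(\epsilon\sqrt n)}.$$

**Proof:** See Appendix.

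The estimator need not be regular or asymptotically linear.

### 3.3 Asymptotic normality and optimality

**Theorem 3.** *The estimator $\widehat M_{Mon}$ is monotone for every $n\geq 2$.*

**Proof:** See Appendix.

**Theorem 4.** *We have $\sqrt n(\widehat M_{Mon}-M_\phi(F))\xrightarrow{d}N(0,\sigma^2_{Mon})$. If $\epsilon_n\sqrt n\to\infty$ and $\epsilon_n\log n\to0$, then*
$$\lim_n\ \inf_{\widehat M\text{ monotone}}nR_n(\widehat M,\epsilon_n)=\lim_n nR_n(\widehat M_{Mon},\epsilon_n)=\sigma^2_{Mon},$$
*whereas $nR_n(\widehat M_{Prod},\epsilon_n)\to\sigma^2_{Prod}$.*

**Proof:** See Appendix.

**Remark 1.** Our $\sigma^2_{Prod}$ differs from the variance printed in Theorem 1 of Biswas and Sen (2024). The two agree once the square bracket there is replaced by $\int_{a_W}^{F^{-1}(u\wedge v)}dW^*/C^2$, in their notation. We derive $\sigma^2_{Prod}$ directly and do not use that theorem.

### 3.4 Comparison with the product limit estimator

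**Theorem 5.** *We have $\sigma^2_{Mon}\ge\sigma^2_{Prod}$, with equality if and only if $A/K$ is non-increasing on $(0,b]$. For the exponential SRM there is $k^*\in[0,\infty]$ such that equality holds exactly when $k\le k^*$. Moreover, $k^*=\infty$ if and only if $K$ is non-decreasing.*

**Proof:** See Appendix.

If no limit lies below $b$, then $K$ is non-decreasing, so deductibles alone cost nothing. If some $u<b$ is an atom of $S$ but not of $T$, then $K$ jumps down at $u$. In that case the inequality is strict for every spectrum satisfying Assumption 3.

Now let all policies have the same deductible, so that $T\equiv0$ and $K(z)=P(S\ge z)$. Let $\Gamma_z$ be the least concave function on $[0,K(z)]$ that lies above the origin and the points $(K(x),A(x))$, $z\le x\le b$.

**Theorem 6.** *If $T\equiv0$, then*
$$\sigma^2_{Mon}=\int_0^b\int_0^{K(z)}\Gamma_z'(w)^2\,dw\,d\nu(z).$$
*In particular, if $P(S=u)=1-p$ for some $u<b$ and $p<1$, then*
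$$\sigma^2_{Mon}=\sigma^2_{Prod}+\frac1{p(1-p)}\int_0^u\big(A(u)-pA(z)\big)_+^2\,d\nu(z). \tag{9}$$

**Proof:** See Appendix.

**Theorem 7.** *Let $T\equiv0$ and $0<u_0<b$. Over all laws of $S$ on $(0,u_0]\cup\{b\}$ with $p>0$,*
$$\sup\frac{\sigma^2_{Mon}}{\sigma^2_{Prod}}=1+\max_{0\le u\le u_0}\zeta(u),\qquad \zeta(u)=\frac{(\nu(u)-1)A(u)^2}{\int_u^bA^2\,d\nu}.$$
*This quantity tends to infinity as $u_0\uparrow b$.*

**Proof:** See Appendix.

## 4 Two severity distributions

Biswas and Sen use exponential and Pareto severities in their simulations. We evaluate our formulas for these families under a common deductible. The numbers below come from the formulas, not from simulation.

### 4.1 Exponential severity

Let $\bar F(z)=e^{-z}$. Then $A(z)=g(e^{-z})-g(e^{-b})$.

First let $K(z)=e^{-\beta z}$. With $x=e^{-z}$, the exponential SRM gives
$$-\frac{A'(z)}{A(z)}=\frac{kx}{\exp\{k(x-e^{-b})\}-1},$$
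which decreases in $x$. By Theorem 5, monotonicity is free exactly when $k\ge\beta[\exp\{k(1-e^{-b})\}-1]$. For $\beta=1/9$ and $b\to\infty$, one claim in ten is censored and $k^*\approx3.47$. Of the values $k=1,5,10,20,100,200$ used by Biswas and Sen, only the first lies below this threshold.

Next take $\phi\equiv1$. Let $90\%$ of the policies have their limit at the $90\%$ quantile of the loss, and let the rest have full cover. As $b\to\infty$, formulas (8), (9) and (14) give the following values.

| Estimator | Monotone | Asymptotic variance |
|---|---|---|
| $\widehat M_{Prod}$ | no | $1.90$ |
| $\widehat M_{Mon}$ | yes | $3-\frac29\log10\approx2.49$ |
| Reduced-sample | yes | $2.71$ |

Here every monotone estimator needs, asymptotically, at least $30\%$ more claims to match the local risk of $\widehat M_{Prod}$.

### 4.2 Pareto severity

Suppose that the uncapped loss has a finite mean and a non-increasing hazard rate. This covers Pareto laws of index greater than one, and also exponential laws. Write $A_b$ for $A$, so that $A_b\uparrow A_\infty$ as $b\to\infty$. The ratio
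$$\frac{A_\infty(z)}{\bar F(z)}=\int_0^\infty\phi(F(z+x))\,\frac{\bar F(z+x)}{\bar F(z)}\,dx$$
is non-decreasing in $z$. Hence
$$\int_u^\infty A_\infty^2\,d\nu=\int_u^\infty(A_\infty/\bar F)^2\,dF\ge A_\infty(u)^2/\bar F(u).$$
Replacing $A_b$ by $A_\infty$ in the numerator of $\zeta$ gives continuous upper bounds for $\zeta$. These decrease in $b$ to a limit that is at most $F(u)$. Dini's theorem and Theorem 7 yield
$$\limsup_{b\to\infty}\ \sup\frac{\sigma^2_{Mon}}{\sigma^2_{Prod}}\le1+F(u_0)<2.$$
For these severities and a distant cap, monotonicity therefore costs less than a factor of two.

## 5 Concluding remarks

Limits that were never reached carry no information about $F$, yet without them no monotone estimator is consistent over the model. With them, the best local risk of a monotone estimator is asymptotically $\sigma^2_{Mon}/n$, and one estimator attains it at every model satisfying our assumptions.

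The results do not cover uncapped losses, or spectra that vanish near zero such as that of expected shortfall. Monotonicity compares samples with the same reported claims and policy terms, and we do not impose the other coherence axioms. The tuning constants in section 2 were chosen for the proofs, and we make no claim about the accuracy of $\widehat M_{Mon}$ in moderate samples. Theorems 1–3 hold at each sample size.

## Appendix A: Some theorems and lemmas used in the proofs

**Projection inequality** (Hájek 1968). If $Z$ is a square integrable function of independent variables $O_1,\dots,O_n$, then $\operatorname{Var}Z\ge\sum_i\operatorname{Var}E(Z\mid O_i)$.

**Variational principle** (Ekeland 1974). Let $\Phi$ be bounded and continuous on a complete metric space, let $x_0$ be a point, and let $\lambda>0$. There is a point $x^*$ such that $\Phi(x^*)\ge\Phi(x_0)+\lambda d(x^*,x_0)$ and $\Phi(x)\le\Phi(x^*)+\lambda d(x,x^*)$ for all $x$.

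In the three lemmas below the policy terms are fixed, and claims follow (1) with some $H\in\mathcal F$ in place of $F$.

**Lemma 8.** *Put $\xi(z)=\mathbf 1(Y\ge z)\bar H(T)/\bar H(z)$. For a finite measure $m$ on $(T,S]$, the variable $\int(\xi-1)\,dm$ has mean zero and variance*
$$\bar H(T)\int_T^S m([z,S])^2\,d\nu_H(z).$$

**Proof.** By (1), $E\xi(x)=1$ and
$$\operatorname{Cov}(\xi(x),\xi(y))=\frac{\bar H(T)}{\bar H(x\wedge y)}-1=\bar H(T)\int_T^{x\wedge y}d\nu_H.$$
Integrate with respect to $m\otimes m$. ∎

**Lemma 9.** *Every flow satisfies*
$$\Theta_j+\sum_{i\in I_j}\sum_{l>j}m_{il}=\sum_{l\ge j}\rho_l. \tag{10}$$
*If $c$ satisfies the constraints of Step 2, then (6) defines probability vectors with $\kappa_{ij}\le B^2/n$. The flow of $\rho(q)$ then satisfies $\sum_{l\ge j}m_{il}\le c_{ij}/n$ for $i\in I_j$.*

**Proof.** Sum the first equation of (3) over $l\ge j$, and use $\Theta_l=\sum_im_{il}$ for $l>j$. The terms with $T_i\ge z_j$ cancel, and those with $S_i<z_j$ vanish. This gives (10), using only the weights at stages $l>j$.

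For the rest we use backward induction. The bound at stage $j+1$ and the monotonicity of $c$ give $0\le e_{ij}\le B/n$. By (5) and (10), $\sum_{i\in I_j}e_{ij}\ge\Theta_j+1/B$. Hence $\kappa_{ij}\le B^2/n$ and $m_{ij}\le e_{ij}$, which is the bound at stage $j$. ∎

**Lemma 10.** *Let the weights be fixed, with $\kappa_{ij}\le D/n$ and $D\ge1$. Let $m$ be the flow of $\rho(\bar H)$, and put $\psi_i=\sum_jm_{ij}(\xi_i(z_j)-1)$. Then*
$$\|\widehat M_\kappa-M_\phi(H)\|_{L^4}=O\Big(\frac{De^D}{\sqrt n}\Big),\qquad \Big\|\widehat M_\kappa-M_\phi(H)-\sum_i\psi_i\Big\|_{L^2}=O\Big(\frac{D^2e^{2D}}n\Big).$$
*The constants depend only on $b$, $\phi$ and a lower bound for $\bar H(b)$.*

**Proof.** First let $\rho\ge0$ be arbitrary, define $\psi_i$ from its flow, and put $m_i=\sum_jm_{ij}$. From (3),
$$m_i\le\frac Dn\Big(\sum_j\rho_j+\sum_{i':\,T_{i'}>T_i}m_{i'}\Big).$$
Induction in decreasing order of $T_i$ gives $m_i\le n^{-1}De^D\sum_j\rho_j$.

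Put $r=\bar F_\kappa/\bar H$, so that $0\le r\le1/\bar H(b)$ and $r(0)=1$. By (2),
$$r(z_j)-1=\sum_i\kappa_{ij}\big\{r(T_i)(\xi_i(z_j)-1)+r(T_i)-1\big\}.$$
Multiply by $\Theta_j$ and sum over $j$. Since $\sum_im_i(r(T_i)-1)=\sum_j(\Theta_j-\rho_j)(r(z_j)-1)$, we obtain
$$\sum_j\rho_j(r(z_j)-1)=\sum_ir(T_i)\psi_i. \tag{11}$$
The factor $r(T_i)$ depends only on claims with smaller deductibles. In increasing order of $T_i$, the terms on the right are therefore martingale differences, bounded by $m_i/\bar H(b)^2$. Taking $\rho$ to be a unit vector and applying Azuma's inequality gives
$$\max_j\|r(z_j)-1\|_{L^4}=O(De^D/\sqrt n). \tag{12}$$

The Riemann sum of the monotone function $g(\bar H)$ differs from $M_\phi(H)$ by at most $b/n$. Since $g$ is Lipschitz, (12) gives the first assertion.

Now take $\rho=\rho(\bar H)$. Since $g'$ is Lipschitz, (11) gives
$$\widehat M_\kappa-M_\phi(H)=\sum_i\psi_i+\sum_i(r(T_i)-1)\psi_i+O\Big(\frac1n+\sum_j\Delta_j(r(z_j)-1)^2\Big).$$
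The terms of the second sum are orthogonal, and $|\psi_i|=O(De^D/n)$. The second assertion follows from (12). ∎

## Appendix B: Proofs of results in section 3

Let $a_0(v,z)=p^{-1}\mathbf 1\{v=(0,b)\}$ for $0<z\le b$. This load has $Ea_0(V,z)=1$ and $\|a_0\|\le\gamma_0$. Adding $d\,a_0$ to a load $a$, with $d\ge0$, shows that
$$E\,a(V,\cdot)\ge A-d\quad\Longrightarrow\quad\sigma_{Mon}\le\|a\|+\gamma_0d. \tag{13}$$

**Proof of Theorem 1.** Let $u$ be the smallest limit. Choose $d>0$ so that all deductibles are below $u-d$ and no limit lies in $(u,u+d]$. Put
$$\ell=Q(S>u),\qquad\pi=1-\bar F(u)/\bar F(u-d)>0,\qquad\ell_1=\ell+\pi(1-\ell).$$
Obtain $Q_1$ by changing the probability of $\{S>u\}$ to $\ell_1$, keeping the law of $T$ and the law of $S$ given $S>u$. Define
$$\bar F_1(z)=\begin{cases}\bar F(z\wedge(u-d)),&z\le u,\\ \{\ell\bar F(z)+(\bar F(z-d)-\bar F(u))_+\}/\ell_1,&z\ge u.\end{cases}$$
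The two expressions agree at $u$, so $F_1\in\mathcal F$.

Draw a short record from $(F,Q)$, and add $d$ to $Y$ if $Y\in(u-d,u)$. Only uncensored claims are moved. The new record has the law given by $(F_1,Q_1)$, as one checks conditionally on $T$:

- The mass censored at $u$ is correct, because $(1-\ell_1)\bar F_1(u)=(1-\ell)\bar F(u)$.
- The law above $u+d$ is correct, because $\ell_1\bar F_1=\ell\bar F$ there.
- On $(u-d,u)$ the law $F_1$ has no mass, and on $(u,u+d)$ the positive part accounts for the moved claims.

Under this coupling a monotone estimator is at least as large for the second model as for the first. The triangle inequality gives the first inequality of the theorem.

On $(u-d,u+d)$ we have $\bar F_1-\bar F\le\pi/\ell$. Above $u+d$ we have $\bar F-\bar F_1\ge\pi(1-\ell)\bar F(b)$. Since $\phi(0)\le g'\le\phi(1)$,
$$M_\phi(F)-M_\phi(F_1)\ge\pi\big\{\phi(0)(1-\ell)\bar F(b)(b-u-d)-2d\,\phi(1)/\ell\big\}.$$
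This is positive for small $d$.

Finally take $T\equiv0$, $S\in\{u,b\}$, $u=2d=2\varepsilon b$ and $\ell=\varepsilon^2$. Choose $F$ with $\pi=\varepsilon$ and $\bar F(b)\ge1-2\varepsilon$. Then $\bar F_1\le\ell/\ell_1\le\varepsilon$ on $[3\varepsilon b,b]$. As $\varepsilon\to0$, we get $M_\phi(F)\to b$ and $M_\phi(F_1)\to0$. ∎

**Proof of Theorem 2.** As in Hodges and Lehmann (1951), we look for a distribution at which the bias has a small derivative. Here this must hold in infinitely many directions at once.

We may assume that $0\le\widehat M\le b$. Let $R>0$ satisfy $R^2\ge R_n(\widehat M,\epsilon)$.

*Choice of the distribution.* On the complete metric space $\{h\in L^1[0,b]:h\ge0,\ \|h\|_1\le\epsilon\}$ define
$$\bar H_h(z)=\bar F(z)\exp\Big(-\int_0^zh\Big),\qquad\Phi(h)=E_{H_h}\widehat M-M_\phi(H_h).$$
Then $\|\bar H_h-\bar F\|_\infty\le\epsilon$, so $|\Phi|\le R$. Adding a hazard $h$ replaces $Y$ by its minimum with a conditionally independent variable. This changes the law of one record by at most $\|h\|_1$ in total variation. Comparing $h$ and $h'$ with $h\wedge h'$ shows that $\Phi$ is continuous.

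Apply the variational principle with $x_0=0$ and $\lambda=4R/\epsilon$. The resulting $h^*$ has $\|h^*\|_1\le2R/\lambda=\epsilon/2$. Put $H=H_{h^*}$. For every integrable $h\ge0$ and all small $\alpha>0$,
$$\Phi(h^*+\alpha h)-\Phi(h^*)\le\lambda\alpha\|h\|_1.$$

*A load from the estimator.* Put
$$\chi(y,v)=\sum_{i=1}^nE_H(\widehat M\mid Y_i=y,V_i=v),$$
where the other records are integrated out. For each $v=(t,s)$ this function is bounded and non-decreasing in $y$. Hence there is a finite measure $\mu_v$ on $(t,s]$ such that $\chi(y,v)=\chi(t+,v)+\mu_v((t,y])$, except at countably many $y<s$. These exceptional points have probability zero under every member of $\mathcal F$.

Let $m_v(dz)=\bar H(z)\mu_v(dz)/\bar H(t)$. For $t<z\le s$ put
$$a(v,z)=m_v([z,s])=E_H\big[(\chi(Y,v)-\chi(z-,v))_+\mid V=v\big].$$
This is a load. The projection inequality, the Cauchy–Schwarz inequality and Lemma 8 give
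$$nR^2\ge\operatorname{Var}_H\chi(Y,V)\ge E\operatorname{Var}_H(\chi\mid V)=\|a\|_H^2\ge\|a\|^2.$$
For the last step, write $\bar H(t)\,d\nu_H(z)=\{\bar H(t)/\bar H(z)\}\,d(-\log\bar H)(z)$ for $z>t$. Both factors increase when hazard is added.

*Approximate admissibility.* Let $H^\alpha=H_{h^*+\alpha h}$. Expand the $n$-fold product measure about its value at $\alpha=0$. The terms containing two or more differences are $O(\alpha^2)$ in total variation, so
$$E_{H^\alpha}\widehat M-E_H\widehat M=E_{H^\alpha}\chi-E_H\chi+O(\alpha^2).$$
Moreover,
$$E_{H^\alpha}\chi-E_H\chi=E\int\big(e^{-\alpha\int_T^zh}-1\big)m_V(dz)=-\alpha\int_0^bh(z)\,Ea(V,z)\,dz+O(\alpha^2).$$
Also $M_\phi(H^\alpha)-M_\phi(H)=-\alpha\int hA_H+O(\alpha^2)$. Therefore
$$\int h\,\{A_H-Ea(V,\cdot)\}\le\lambda\|h\|_1\qquad\text{for all integrable }h\ge0.$$
Thus $Ea(V,z)\ge A_H(z)-\lambda$ for almost every $z$, and for every $z$ by left-continuity. Since $|A_H-A|\le bL_\phi\epsilon$, (13) gives
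$$\sigma_{Mon}\le\sqrt n\,R+\gamma_0(4R/\epsilon+bL_\phi\epsilon).$$
Rearranging proves the theorem. ∎

**Proof of Theorem 3.** Raise any of the claims, keeping the policy terms fixed. The pilot consists of the same indices as before. Let $d\ge0$ be the increase in $\int_0^b\bar F_{pil}$. Then $\widetilde M$ increases by at least $\phi(0)d$.

The sum of the block averages increases by $Jd/b$. Hence $q_\omega$ changes only for a set of $\omega$ of measure at most $J^2d/b$. On this set the median in (7) falls by at most $2\tau$. Outside it the weights are unchanged, so none of the three arguments of the median decreases. The total change is therefore at least
$$\eta\phi(0)d-2\tau J^2d/b=0.\qquad∎$$

**Proof of Theorem 4.** Theorem 2 gives the lower bound. All estimates below are uniform over $H\in\mathcal F$ with $\|\bar H-\bar F\|_\infty\le\epsilon_n$.

*A good event.* Fix $\gamma>0$. By adding a small multiple of $a_0$ to a nearly optimal load, choose a load $a$ and $\gamma'>0$ such that $\|a\|^2<\sigma^2_{Mon}+\gamma$ and $Ea(V,\cdot)\ge A+2\gamma'$. Let $\Omega_n$ be the event that the pilot exists, that $\|\bar F_{pil}-\bar H\|_\infty\le n^{-1/3}$, and that
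$$\frac1n\sum_{i=1}^na(V_i,\cdot)\ge A+\gamma',\qquad\frac1n\sum_{i=1}^n\bar F(T_i)\int a(V_i,z)^2\,d\nu\le\sigma^2_{Mon}+\gamma.$$

The functions $\|a\|_\infty\mathbf 1(z\le t)$ and $a(v,z)+\|a\|_\infty\mathbf 1(z\le t)$ are bounded and non-increasing in $z$. The usual Glivenko–Cantelli bracketing therefore reduces the first inequality to finitely many deviations of bounded averages. The inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz give $P_H(\Omega_n^c)=o(1/n)$. Since $0\le\widehat M_{Mon}\le b$, the event $\Omega_n^c$ contributes $o(1/n)$ to the risk.

We now condition on the policy terms and the pilot, and work on $\Omega_n$. The claims in $I$ remain independent with law (1) under $H$.

*The value of the program.* Put $d_n=\epsilon_n+n^{-1/20}$. Since $\bar F$ is Lipschitz, $\|q_\omega-\bar F\|_\infty=O(d_n)$ uniformly in $\omega$. Hence $\sum_{l\ge j}\rho_l(q_\omega)=A(z_j)+O(d_n)$. As $B\to\infty$ and $n_0/n\to0$, the array $c^a_{ij}=a(V_i,z_j)$ is feasible for every $q_\omega$ when $n$ is large. Since $a$ is non-increasing on $(T_i,S_i]$, we have $\mathcal V_{\bar F}(c^a)\le\sigma^2_{Mon}+\gamma$.

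Summation by parts gives
$$\mathcal V_q(c)=\frac1n\sum_j\sum_{i\in I_j}(c_{ij}^2-c_{i,j+1}^2)\Big\{\frac{q(T_i)}{q(z_j)}-1\Big\},$$
where $c_{i,j+1}=0$ if $z_j=S_i$. For each $i$ the coefficients are non-negative and sum to at most $B^2$. Replacing one of $q_\omega,\bar F,\bar H$ by another therefore changes $\mathcal V$ by $O(B^2d_n)=o(1)$. It follows that the minimizer $c^\omega$ for $q_\omega$ satisfies
$$\mathcal V_{\bar H}(c^\omega)\le\sigma^2_{Mon}+\gamma+o(1).$$

*The variance.* With the weights belonging to $q_\omega$, let $m^\omega$ be the flow of $\rho(\bar H)$. Let $\psi_i^\omega$ be as in Lemma 10, and put
$$a_i^\omega(z)=\mathbf 1(T_i<z\le S_i)\sum_{l:\,z_l\ge z}m^\omega_{il}.$$
Because $\phi(0)\bar F(b)>0$, we have $\rho(\bar H)\le(1+O(d_n))\rho(q_\omega)$ coordinatewise. For fixed weights, the flow is linear in $\rho$ with non-negative coefficients. Lemma 9 thus gives $a_i^\omega(z_j)\le(1+O(d_n))c^\omega_{ij}/n$ for $i\in I_j$.

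Let $\bar\psi_i$ and $\bar a_i$ denote the averages over $\omega$. Lemma 8 and Jensen's inequality give
$$s_n^2:=n\sum_i\operatorname{Var}\bar\psi_i=n\sum_i\bar H(T_i)\int\bar a_i^2\,d\nu_H\le\sigma^2_{Mon}+\gamma+o(1).$$

*The remainder.* Apply Lemma 10 with $D=B^2$, so that $De^D=n^{o(1)}$. We have $\tau\asymp n^{-3/10}$ and $|\widetilde M-M_\phi(H)|=O(n^{-1/3})$, which is at most $\tau/2$ for large $n$. Put $Z_\omega=\widehat M[q_\omega]-M_\phi(H)$. The median in (7) differs from $\widehat M[q_\omega]$ by at most
$$|Z_\omega|\,\mathbf 1(|Z_\omega|>\tau/2)\le2Z_\omega^2/\tau.$$
This has $L^2$ norm at most $n^{-7/10+o(1)}$, and so does $\eta Z_\omega$. Also $\eta|\widetilde M-M_\phi(H)|=O(n^{-8/15})$. Consequently
$$\Big\|\widehat M_{Mon}-M_\phi(H)-\sum_i\bar\psi_i\Big\|_{L^2}=o(n^{-1/2}).$$
The $\bar\psi_i$ are conditionally independent and centred. Since $\gamma$ was arbitrary, $\limsup nR_n(\widehat M_{Mon},\epsilon_n)\le\sigma^2_{Mon}$.

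*Normality.* Take $H=F$. Set $\bar a_i=0$ for pilot claims and on $\Omega_n^c$. Then
$$a^{(n)}(v,z)=\sum_{i=1}^nE[\bar a_i(z)\mid V_i=v]$$
is a load. By (10), $\sum_i\bar a_i(z)=A(z)+O(1/n)$ on $\Omega_n$. Hence $Ea^{(n)}(V,\cdot)\ge A-o(1)$ uniformly. The Cauchy–Schwarz and Jensen inequalities give $\|a^{(n)}\|^2\le E[s_n^2\mathbf 1_{\Omega_n}]$. By (13),
$$\liminf E[s_n^2\mathbf 1_{\Omega_n}]\ge\sigma^2_{Mon}.$$
Together with the upper bound on $s_n^2$, this gives $\limsup E[|s_n^2-\sigma^2_{Mon}|\mathbf 1_{\Omega_n}]\le2\gamma$. The definition of $s_n$ on $\Omega_n$ does not involve $\gamma$, so $s_n^2\to\sigma^2_{Mon}$ in probability. Finally $\max_i|\sqrt n\,\bar\psi_i|=O(B/\sqrt n)$, and Lindeberg's theorem applies conditionally.

*The PL estimator.* We use the standard martingale representation (Andersen et al. 1993, Section IV.3). Put $\Lambda_H=-\log\bar H$ and $n(z)=\sum_i\mathbf 1(T_i<z\le Y_i)$. The process
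$$\mathcal M(z)=\sum_i\mathbf 1(Y_i\le z,\ Y_i<S_i)-\int_0^zn(x)\,d\Lambda_H(x)$$
is a martingale. Let $n_b$ count the full-cover claims equal to $b$. It is binomial with success probability $p\bar H(b)$, so $\{n_b=0\}$ has exponentially small probability.

Let $r$ be the PL survival curve divided by $\bar H$. It is bounded, and on $\{n_b>0\}$,
$$r(z)-1=-\int_0^z\frac{r(x-)}{n(x)}\,d\mathcal M(x),\qquad z<b.$$
With the convention $1/0=0$, this integral has quadratic variation $O(n/(n_b\vee1)^2)$. The Burkholder–Davis–Gundy inequality gives $E\sup_{z<b}|r-1|^4=O(n^{-2})$. Expanding $g$ and using Fubini's theorem,
$$\widehat M_{Prod}-M_\phi(H)=-\int_0^b\frac{A_H(x)r(x-)}{n(x)}\,d\mathcal M(x)+O_{L^2}(1/n).$$
Since $n(x)$ is binomial with success probability $C_H(x)\ge p\bar H(b)$,
$$nE_H(\widehat M_{Prod}-M_\phi(H))^2=\int_0^b\frac{A_H^2}{C_H}\,d\Lambda_H+o(1).$$
The functions $A_H$, $C_H$ and $\Lambda_H$ converge uniformly, and $A^2/C$ has bounded variation. The limit is therefore $\int(A^2/C)\,d\Lambda_F=\sigma^2_{Prod}$. ∎

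**Proof of Theorem 5.** Put
$$a^*(v,z)=\mathbf 1(t<z\le s)\,\frac{A(z)}{\bar F(t)K(z)}.$$
Then $Ea^*(V,\cdot)=A$ and $\|a^*\|^2=\sigma^2_{Prod}$. For admissible $a$, the inner product belonging to $\|\cdot\|$ satisfies
$$\langle a-a^*,a^*\rangle=\int\{Ea(V,\cdot)-A\}\frac AK\,d\nu\ge0.$$
Hence $\|a\|^2\ge\sigma^2_{Prod}+\|a-a^*\|^2$.

If $A/K$ is non-increasing, then $a^*$ is an admissible load and equality holds. Conversely, suppose that equality holds. Since $p>0$, the function $A/K=a^*((0,b),\cdot)$ is an $L^2(d\nu)$ limit of non-increasing functions. It is therefore non-increasing on a set of full $d\nu$-measure. This set is dense and $A/K$ is left-continuous, so $A/K$ is non-increasing everywhere.

The criterion says that $A(y)/A(x)\le K(y)/K(x)$ for all $0<x<y<b$. For the exponential spectrum,
$$\frac{A(y)}{A(x)-A(y)}=\frac{\int_y^be^{k(F(z)-F(y))}\bar F(z)\,dz}{\int_x^ye^{k(F(z)-F(y))}\bar F(z)\,dz}.$$
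This is continuous in $k$ and increases to infinity. So $A(y)/A(x)$ increases continuously to $1$, while $K$ does not depend on $k$. The assertions about $k^*$ follow. ∎

**Proof of Theorem 6.** We use the concave majorant device of isotonic regression (Barlow et al. 1972). Let $\mathcal P_z$ be the closure of the point set defining $\Gamma_z$. For $\lambda>0$, let $w_z(\lambda)$ be the largest abscissa among the points $(w,y)\in\mathcal P_z$ that maximize $y-\lambda w$. Then $(w_z(\lambda),\Gamma_z(w_z(\lambda)))\in\mathcal P_z$. The left derivative satisfies $\Gamma_z'(w)\ge\lambda$ exactly when $w\le w_z(\lambda)$.

The function $\Gamma_z$ rises from $0$ to $A(z)$, with slope between $0$ and $A(0)/p$. Hence
$$\tilde a(w,z):=\Gamma'_z(w)\mathbf 1(w\le K(z))=\int_0^\infty\mathbf 1(w\le w_z(\lambda))\,d\lambda.$$
Decreasing $z$ adds only points with abscissa at least $K(z)$. So $w_z(\lambda)$ and $\tilde a(w,z)$ are non-increasing in $z$.

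Realize $S$ from a uniform variable $U$, with $\{S\ge z\}=\{U\le K(z)\}$. Then $E\tilde a(U,z)=A(z)$, and $E[\tilde a(U,z-)\mid S]$ defines an admissible load. Since $\nu$ is continuous, Jensen's inequality gives
$$\sigma^2_{Mon}\le\int E\tilde a(U,z)^2\,d\nu(z).$$

Conversely, let $a$ be admissible and fix $z$. The function $\Psi(w)=E[a(V,z)\mathbf 1(U\le w)]$ is continuous. For $x\ge z$ it satisfies $\Psi(K(x))\ge Ea(V,x)\ge A(x)$, so it lies above $\mathcal P_z$. Therefore
$$E[a(V,z)\tilde a(U,z)]=\int_0^\infty\Psi(w_z(\lambda))\,d\lambda\ge\int_0^\infty\Gamma_z(w_z(\lambda))\,d\lambda=E\tilde a(U,z)^2.$$
The Cauchy–Schwarz inequality gives $Ea(V,z)^2\ge E\tilde a(U,z)^2$. This proves the general formula.

With two limits, $\Gamma_z$ is linear unless $z\le u$ and $A(u)>pA(z)$. In that case it has one corner, at $(p,A(u))$, and
$$\int_0^1\Gamma_z'(w)^2\,dw=\frac{A(u)^2}p+\frac{(A(z)-A(u))^2}{1-p}=A(z)^2+\frac{(A(u)-pA(z))^2}{p(1-p)}.$$
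This gives (9). ∎

**Proof of Theorem 7.** The reduced-sample estimator of $\bar F(z)$ is $\sum_i\mathbf 1(Y_i\ge z)/\sum_i\mathbf 1(S_i\ge z)$. The resulting SRM estimator corresponds to the admissible load
$$a(v,z)=\int_z^s\frac{-dA(x)}{K(x)},\qquad 0<z\le s.$$
Since $P(S\ge x\vee y)/\{K(x)K(y)\}=1/K(x\wedge y)$, we have $Ea(V,z)^2=\int_z^b-d(A^2)/K$.

Write $1/K(x)=\int\mathbf 1(u<x)\,\mu(du)$, where $\mu$ is a finite measure on $[0,u_0]$. Then $\sigma^2_{Prod}=\int\int_u^bA^2\,d\nu\,\mu(du)$, and
$$\|a\|^2=\int\Big\{(\nu(u)-1)A(u)^2+\int_u^bA^2\,d\nu\Big\}\mu(du). \tag{14}$$
This proves the upper bound.

For the lower bound, use the two limits $u$ and $b$ and let $p\to0$. Then $p\sigma^2_{Prod}\to\int_u^bA^2\,d\nu$. By (9), $p(\sigma^2_{Mon}-\sigma^2_{Prod})\to(\nu(u)-1)A(u)^2$. So the ratio tends to $1+\zeta(u)$.

Finally, $\zeta(u)\ge(\nu(u)-1)/(\nu(b)-\nu(u))$, which tends to infinity as $u\uparrow b$. ∎
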